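\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\one}{\bm{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\Hcurl}{H(\mathrm{curl})}
\newcommand{\Hdiv}{H(\mathrm{div})}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\sgn}{sgn}

\title[Sharp CBS constants in $\Hcurl$ and $\Hdiv$]{Sharp CBS constants and anisotropy-robust algebraic multilevel preconditioning in $\Hcurl$ and $\Hdiv$ on box meshes}
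\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Algebraic multilevel iteration (AMLI) is analyzed for lowest order finite element $k$-forms in $d$ dimensions, $1\le k\le d-1$. This includes the three-dimensional $\Hcurl$ problem. The meshes are uniform refinements of a tensor product mesh, and the coefficients are constant on the cells of that mesh. We determine the best bound, valid on all levels, for the constant $\gamma$ in the strengthened Cauchy-Bunyakowski-Schwarz (CBS) inequality in three settings: the first reduce splitting on cubes with scalar coefficients, the same splitting on arbitrary boxes with diagonal coefficient tensors, and the standard hierarchical splitting with arbitrary positive definite tensors. For three-dimensional $\Hcurl$ the sharp bounds for $\gamma^2$ are $6/7$, $15/16$ and $36/37$, respectively. Tomar's bounds $3/8$ and $1/2$ are two instances of the first setting. A preconditioner for the pivot block is also constructed. For a fixed number of coarsest cells the resulting method has linear complexity, and its condition number is bounded independently of the mesh size, the aspect ratios, and the size, anisotropy and jumps of both coefficients.
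\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

Let $\Omega\subset\R^d$, $d\ge2$, let $1\le k\le d-1$, and let $\mX$ denote the exterior derivative. We are concerned with the linear systems obtained by discretizing the bilinear form
\begin{equation}\label{eq:model}
\mA(\bu,\bv):=(\alpha\bu,\bv)+(\beta\mX\bu,\mX\bv)
\end{equation}
on $k$-forms, with natural boundary conditions. Here $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product, and $\alpha$ and $\beta$ are piecewise constant symmetric positive definite (SPD) matrices of orders $\binom dk$ and $\binom d{k+1}$. In terms of vector fields, $k=1$ is the $\Hcurl$ problem and $k=d-1$ is the $\Hdiv$ problem. The former arises in implicit time stepping for Maxwell's equations, and the latter in mixed methods for porous media flow. Stretched elements and anisotropic, discontinuous materials are common in both applications.

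For shape regular meshes and constant scalar coefficients, optimal preconditioners are provided by multigrid \cite{AFW00,Hip98} and auxiliary space methods \cite{HX07}. Less has been proved in the anisotropic case. Tensor product multigrid \cite{BH01} is robust for a two-dimensional Maxwell problem whose coefficients are aligned with the axes and depend on one coordinate \cite{Bor01}. Napov and Perrussel \cite{NP19} obtained two-level bounds for the singular curl-curl problem which cover certain anisotropic and stretched Cartesian discretizations. Coefficients which oscillate inside the coarse cells, studied for $\Hdiv$ in \cite{KLLMZ}, are not considered here.

The algebraic multilevel iteration (AMLI) of Axelsson and Vassilevski \cite{AV89,AV90} reduces the construction of an optimal preconditioner to two tasks. One has to bound the constant $\gamma$ in the strengthened Cauchy-Bunyakowski-Schwarz (CBS) inequality for a two-level splitting, and one has to precondition the pivot block. For conforming elements in $H^1$, anisotropy-independent bounds for $\gamma$ are given in \cite{AB04,Bla03,Pul05}, and a robust two-dimensional pivot preconditioner in \cite{AP99}. For \eqref{eq:model}, Kraus and Tomar \cite{KT11} treated the planar case by the \emph{first reduce} (FR) splitting, which originates in work on nonconforming elements \cite{BMN04}. The result closest to ours is the main theorem of Tomar \cite{Tom13}. For uniform meshes of squares or cubes and constant scalars $\alpha,\beta$, it states that on all levels of the FR hierarchy $\gamma^2<3/8$ in two-dimensional $\Hcurl$ and $\gamma^2<1/2$ in three-dimensional $\Hdiv$, and that the local constants decrease under coarsening. Both cases have $k=d-1$. We know of no corresponding theorem for three-dimensional $\Hcurl$, or for anisotropic three-dimensional $\Hdiv$.

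In this paper we find the best level-independent bound for $\gamma^2$ for every $d$ and $k$. The meshes are uniform refinements of a tensor product mesh $\mT_0$, and $\alpha,\beta$ are constant on each cell of $\mT_0$, with arbitrary jumps between cells. Three settings are considered:
\begin{enumerate}
\item[(a)] cubes, scalar coefficients, FR hierarchy;
\item[(b)] arbitrary boxes, diagonal coefficients, FR hierarchy;
\item[(c)] arbitrary boxes, arbitrary SPD coefficients, standard (Galerkin) hierarchy.
\end{enumerate}
The main result is Theorem~\ref{thm:Gamma}, and its values for $d\le3$ are listed in Table~\ref{tab}. The FR hierarchy cannot be kept in (c), because it admits no uniform bound for full tensors in three-dimensional $\Hdiv$ (Proposition~\ref{prop:fail}). In all three settings we also construct a robust pivot preconditioner, and hence an AMLI method of optimal order whose condition number is bounded in terms of $d$ alone (Theorem~\ref{thm:opt}).

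\begin{table}[ht]
\caption{Sharp bounds for $\gamma^2$. In parentheses: the smallest degree $\nu$ of the stabilization polynomial allowed by Theorem~\ref{thm:opt}. The bounds marked $*$ are those of \cite{Tom13}.}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & (a) & (b) & (c)\\
\hline
$\Hcurl$ or $\Hdiv$, $d=2$ & $3/8^{*}$ (2) & $3/4$ (3) & $6/7$ (3)\\
$\Hdiv$, $d=3$ & $1/2^{*}$ (2) & $3/4$ (3) & $9/10$ (4)\\
$\Hcurl$, $d=3$ & $6/7$ (3) & $15/16$ (5) & $36/37$ (7)\\
\hline
\end{tabular}
\end{table}

As in \cite{Tom13}, the FR element matrices are followed through the levels by explicit recursions. We obtain these for all $d$ and $k$ by separating the symmetry classes of a macro-element. Full tensors are handled by observing that the canonical interpolation acts on all components of a form through one and the same scalar operator.

Section~\ref{sec:FE} introduces the spaces and element matrices. Section~\ref{sec:AMLI} describes the AMLI procedure and the splittings, and contains the local analysis and the main theorem. The pivot block and the complexity are treated in Section~\ref{sec:Alg}, and Section~\ref{sec:Concl} concludes.

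\section{Finite element discretization}
\label{sec:FE}

Throughout, $n:=d-k$. The letters $I,J,U,V,W$ denote subsets of $\{1,\dots,d\}$, always with $|I|=k$ and $|J|=k+1$, and $U^c$ is the complement of $U$. We write $\xi^U=\prod_{i\in U}\xi_i$. Symmetric matrices are identified with quadratic forms, $A[v]:=A(v,v)$, and inequalities between them are meant in this sense.

\subsection{Meshes and spaces}

Let $\Omega$ be a bounded Lipschitz domain whose closure is a union of cells of a tensor product grid with arbitrary spacings. These cells form $\mT_0$. The mesh $\mT_\ell$, $1\le\ell\le L$, is obtained by bisecting all grid intervals $\ell$ times. The space $\mV^{(\ell)}$ consists of the restrictions to $\Omega$ of the forms
\[
\bu=\sum_I u_I\,\dd x_I ,
\]
where $u_I$ belongs to the tensor product of the piecewise constants in the variables $x_i$, $i\in I$, and the continuous piecewise linears in the other variables. The degrees of freedom (DOF) are the integrals over the $k$-faces of $\mT_\ell$. This is the lowest order Nedelec space for $k=1$ and the lowest order Raviart-Thomas-Nedelec space for $k=d-1$; see \cite{ABB15}. The operator $\mX$ maps $\mV^{(\ell)}$ into the analogous space of $(k+1)$-forms.

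\subsection{Element matrices}

Let $K$ be an element with side lengths $h_i$ and reference coordinates $\xi\in[-1,1]^d$. For $\omega=\sum_I\omega_Ie_I\in\Lambda^k\R^d$ put
\[
\Phi_U(\xi;\omega):=\sum_{I\subset U}\omega_I\,\xi^{U\setminus I}\,\dd\xi_I .
\]
Only the components with $I\subset U$ enter. Every shape function is uniquely a sum $\sum_U\Phi_U(\xi;\omega^U)$ with $\omega^U\in\Lambda^k\R^U$. With $\one=e_1+\dots+e_d$, and the same notation for $(k+1)$-forms, we have $\mX\Phi_U(\xi;\omega)=\Phi_U(\xi;\one\wedge\omega)$.

The monomials $\xi^V$ are orthogonal and have mean squares $3^{-|V|}$. Hence, for diagonal $\alpha$ and $\beta$, the element matrix $E$ is given by
\begin{equation}\label{eq:E}
\begin{aligned}
E\Big[\sum_U\Phi_U(\xi;\omega^U)\Big]&=\sum_UE_U[\omega^U],\\
E_U[\omega]&=3^{k-|U|}\Big(\sum_{I\subset U}y_{I,|U|-k}\,\omega_I^2+\sum_{J\subset U}b_J\,(\one\wedge\omega)_J^2\Big),
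\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:init}
y_{I,0}=\dots=y_{I,n}=a_I:=|K|\,\alpha_{II}\prod_{i\in I}\frac4{h_i^2},
\qquad b_J=3|K|\,\beta_{JJ}\prod_{i\in J}\frac4{h_i^2}.
\end{equation}
The value $E_U[\omega]$ depends only on the $\omega_I$ with $I\subset U$, and it is zero if $|U|<k$. The second index of $y$ is redundant in \eqref{eq:init}, but will be needed on the coarser levels.

\section{Algebraic multilevel iteration}
\label{sec:AMLI}

\subsection{The AMLI procedure}

The CBS constant $\gamma$ of a splitting $\mV_1\oplus\mV_2$ is the cosine of the angle between the two subspaces in the inner product $A$. Minimizing over the other summand shows that, for $i=1$ as well as for $i=2$,
\begin{equation}\label{eq:CBS}
\frac1{1-\gamma^2}=\max\Big\{\frac{A[v_i]}{A[v_1+v_2]}:\ v_1\in\mV_1,\ v_2\in\mV_2,\ v_1+v_2\ne0\Big\}.
\end{equation}

Let $A^{(0)},\dots,A^{(L)}$ be SPD. For $\ell\ge1$ we write $A^{(\ell)}$ in a two-level basis, with blocks $A^{(\ell)}_{ij}$, where the second group of unknowns is identified with the unknowns of level $\ell-1$. Let $C_{11}^{(\ell)}$ be a preconditioner for the pivot block $A_{11}^{(\ell)}$. The multiplicative AMLI preconditioner is defined by $M^{(0)}=A^{(0)}$ and
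\begin{equation}\label{eq:M}
\begin{aligned}
M^{(\ell)}&=\begin{bmatrix}C_{11}^{(\ell)}&0\\A_{21}^{(\ell)}&C_{22}^{(\ell)}\end{bmatrix}
\begin{bmatrix}\Id&(C_{11}^{(\ell)})^{-1}A_{12}^{(\ell)}\\0&\Id\end{bmatrix},\\
C_{22}^{(\ell)}&=A^{(\ell-1)}\Big(\Id-P\big((M^{(\ell-1)})^{-1}A^{(\ell-1)}\big)\Big)^{-1}.
\end{aligned}
\end{equation}
With the Chebyshev polynomial $T_\nu$ and a parameter $\lambda>1$, we take
\[
P(x)=\Big(1+T_\nu\big(\tfrac{\lambda+1-2\lambda x}{\lambda-1}\big)\Big)\Big/\Big(1+T_\nu\big(\tfrac{\lambda+1}{\lambda-1}\big)\Big).
\]
Since $P(0)=1$, one solve with $M^{(\ell)}$ takes $\nu$ solves with $M^{(\ell-1)}$, two solves with $C_{11}^{(\ell)}$, and $O(\nu)$ matrix-vector products. The following estimate is a variant of the theory in \cite{AV90}. We include its proof because we need it with $A_{22}^{(\ell)}\ne A^{(\ell-1)}$.

\begin{lemma}\label{lem:amli}
Let $\Gamma,\delta\ge1$ and $\nu^2>\Gamma$. Suppose that for $1\le\ell\le L$ and all $v=(v_1,v_2)$,
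\[
A_{22}^{(\ell)}\le A^{(\ell-1)},\qquad A^{(\ell-1)}[v_2]\le\Gamma A^{(\ell)}[v],\qquad A_{11}^{(\ell)}\le C_{11}^{(\ell)}\le\delta A_{11}^{(\ell)}.
\]
Then, with $\lambda=\Gamma(\delta+1)/(1-\Gamma/\nu^2)$, we have $A^{(\ell)}\le M^{(\ell)}\le\lambda A^{(\ell)}$ for all $\ell$.
\end{lemma}

\begin{proof}
Assume the claim on level $\ell-1$, and omit the superscript $(\ell)$. Put $T=T_\nu(\frac{\lambda+1}{\lambda-1})$. Since $T_\nu$ is convex on $[1,\infty)$ and $T_\nu'(1)=\nu^2$, we have $T\ge1+2\nu^2/\lambda$. On $[1/\lambda,1]$ we have $0\le P\le2/(1+T)$. Therefore
\[
A^{(\ell-1)}\le C_{22}\le\tfrac{T+1}{T-1}A^{(\ell-1)}\le(1+\lambda/\nu^2)A^{(\ell-1)}.
\]
By \eqref{eq:M},
\[
M[v]-A[v]=(C_{11}-A_{11})[v_1]+(A_{21}C_{11}^{-1}A_{12}+C_{22}-A_{22})[v_2]\ge0 .
\]
Moreover, $A_{21}C_{11}^{-1}A_{12}\le A_{21}A_{11}^{-1}A_{12}\le A_{22}$. From $A_{22}[v_2]\le\Gamma A[v]$ and \eqref{eq:CBS} we get $A_{11}[v_1]\le\Gamma A[v]$. Thus
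\[
M\le\big(1+(\delta-1)\Gamma+(1+\lambda/\nu^2)\Gamma\big)A\le\Gamma(\delta+1+\lambda/\nu^2)A=\lambda A.\qedhere
\]
\end{proof}

\subsection{Hierarchical basis}
\label{sec:HB}

The canonical interpolation $\Pi:\mV^{(\ell)}\to\mV^{(\ell-1)}$ preserves the integrals over the coarse $k$-faces. It factors as $\Pi=\Pi_1\cdots\Pi_d$. If $i\in I$, then $\Pi_i$ averages $u_I$ over the coarse $x_i$-intervals, and if $i\notin I$, it interpolates $u_I$ linearly at their end points. The projections $\Pi_i$ commute with each other and with $\mX$. They act locally on each macro-element $G\in\mT_{\ell-1}$, on which we use reference coordinates $t\in[-1,1]^d$.

In one variable, the possibly discontinuous functions which are linear on $(-1,0)$ and on $(0,1)$ have the orthogonal basis
\begin{equation}\label{eq:phi}
\phi_1=1,\qquad\phi_2=\sgn t,\qquad\phi_3=2|t|-1,\qquad\phi_4=2t-\sgn t,
\end{equation}
with mean squares $1,1,\frac13,\frac13$. We call $\phi_3$ and $\phi_4$ \emph{sloped}. The hierarchical bases of the piecewise constants and of the continuous piecewise linears are $\{1,\phi_2\}$ and $\{1,t,\phi_3\}$. Define a linear operator $\pi$ by
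\begin{equation}\label{eq:pi}
\pi\phi_1=1,\qquad\pi\phi_2=0,\qquad\pi\phi_3=1,\qquad\pi\phi_4=2t .
\end{equation}
On the piecewise constants $\pi$ is averaging. Since $2t=\phi_2+\phi_4$, on the continuous functions it is interpolation at $\pm1$. Consequently, \emph{$\Pi_i$ acts as $\pi$ in the variable $t_i$ on every component $u_I$, and hence on every constant linear combination of components.}

\subsection{Hierarchical splitting}
\label{sec:Split}

On level $L$, the element matrices $E_K^{(L)}$ are those of $\mA$. Given the matrices $E_K^{(\ell)}$, $K\in\mT_\ell$, let $A^{(\ell)}$ be the assembled matrix, and let $A_G=\sum_{K\subset G}E_K^{(\ell)}$ for $G\in\mT_{\ell-1}$. Let $\mV^\circ(G)$ be the space of fine forms on $G$ whose DOF on $\partial G$ vanish. Since $k<d$, it is contained in $\ker\Pi$. For a coarse shape function $\bv$ on $G$ put
\begin{equation}\label{eq:BS}
B_{G,22}[\bv]=\min_{\bw\in\mV^\circ(G)}A_G[\bv+\bw],\qquad S_G[\bv]=\min_{\Pi\bu=\bv}A_G[\bu].
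\end{equation}
We split $\mV^{(\ell)}=\mV_1\oplus\mV_2$ with $\mV_1=\ker\Pi$, in one of two ways.
\begin{itemize}
\item In the \emph{FR hierarchy}, $\mV_2$ consists of the forms $\bv\in\mV^{(\ell-1)}$, each corrected on every $G$ by the minimizing $\bw$ in \eqref{eq:BS}. We set $E_G^{(\ell-1)}=B_{G,22}$.
\item In the \emph{Galerkin hierarchy}, $\mV_2=\mV^{(\ell-1)}$ and $E_G^{(\ell-1)}[\bv]=A_G[\bv]$. Thus $A^{(\ell)}$ is the restriction of $\mA$ to $\mV^{(\ell)}$.
\end{itemize}
For $k=d-1$, the traces of the coarse basis functions are the aggregates of \cite{KT11,Tom13}, and $\ker\Pi$ is spanned by the interior functions and the differences. So $B_{G,22}$ and $S_G$ are then the matrices denoted by the same symbols in \cite{Tom13}.

In both hierarchies $A_{22}^{(\ell)}=A^{(\ell-1)}$, and the coarse unknowns of $\bu$ are those of $\Pi\bu$. By \eqref{eq:CBS}, the local CBS constant satisfies
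\begin{equation}\label{eq:gammaG}
\frac1{1-\gamma_G^2}=\max_{\bu\ne0}\frac{E_G^{(\ell-1)}[\Pi\bu]}{A_G[\bu]}=\max_{\bv\ne0}\frac{E_G^{(\ell-1)}[\bv]}{S_G[\bv]} .
\end{equation}
We put $\gamma^{(\ell)}:=\max_{G\in\mT_{\ell-1}}\gamma_G$. Summation over $G$ shows that the CBS constant of the global splitting is at most $\gamma^{(\ell)}$.

\subsection{Local analysis}
\label{sec:Local}

The bounds will be expressed through the numbers
\begin{equation}\label{eq:Gammas}
\Gamma_{\rm a}=\max\Big\{4^n-3^n,\ \sum_{w=0}^n\binom nw\frac{3^wk}{k+4w}\Big\},\qquad
\Gamma_{\rm b}=4^n,\qquad
\Gamma_{\rm c}=\sum_{w=0}^n\binom dw3^w .
\end{equation}
We begin with three lemmas on sequences, which do not involve finite elements. For $y=(y_0,\dots,y_n)$ and $s>0$, consider the step $y\mapsto y'$ given by
\begin{equation}\label{eq:rec}
y_0'=\Big(\frac1{y_0}+\frac1s\Big)^{-1},\qquad
y_w'=4^{-w}\sum_{v=0}^w\binom wv3^{w-v}y_v\quad(1\le w\le n).
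\end{equation}

\begin{lemma}\label{lem:seq}
Start from a positive constant sequence and apply \eqref{eq:rec} repeatedly, with $s\ge3^{-n}y_n$ in each step. Then every iterate is positive, nondecreasing and concave in $w$, and satisfies $y_n\le(1+4^n)y_0$.
\end{lemma}

\begin{proof}
Let $(\mathcal Ry)_w$ be the second expression in \eqref{eq:rec}, now also for $w=0$, and let $\Delta$ be the forward difference. Pascal's rule gives $\Delta\mathcal Ry=\frac14\mathcal R\Delta y$. Hence $\mathcal R$ preserves positivity, monotonicity and concavity. The sequence $y'$ arises from $\mathcal Ry$ by lowering its first entry to a positive value, which also preserves these properties.

Let $\epsilon=(3/4)^n$. We have $y_n'\le\epsilon y_0+(1-\epsilon)y_n\le y_n$ and $1/y_0'\le1/y_0+3^n/y_n$. By induction,
\[
y_n'/y_0'\le\epsilon+(1-\epsilon)(1+4^n)+3^n=1+4^n.\qedhere
\]
\end{proof}

For a positive sequence $y$ and $b>0$ define
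\begin{equation}\label{eq:stheta}
s(y,b)=\sum_{w=1}^n\binom nw3^{-w}(y_w+wb),\qquad
\theta_w=\Big(\frac1b+\frac k{y_w+3y_{w-1}}\Big)^{-1},
\end{equation}
\begin{equation}\label{eq:C}
C(y,b)=\Big(\frac1{y_0}+\sum_{w=1}^n\binom nw\frac{3^w}{y_w+w\theta_w}\Big)\Big/\Big(\frac1{y_0}+\frac1{s(y,b)}\Big).
\end{equation}
Multiplying $y$ and $b$ by a common factor does not change $C(y,b)$.

\begin{lemma}\label{lem:C}
If $y$ is positive, nondecreasing and concave, then $C(y,b)<\Gamma_{\rm a}$ for all $b>0$. If $y$ is constant, then $\sup_{b>0}C(y,b)=\Gamma_{\rm a}$.
\end{lemma}

\begin{proof}
We may take $y_0=1$. Put
\[
\kappa=\frac k4,\qquad m_w=\binom nw3^w,\qquad\rho_w=\frac\kappa{\kappa+w},\qquad z_w=y_w+wb,\qquad F=\sum_{w=0}^nm_w\rho_w .
\]
Then $\Gamma_{\rm a}=\max\{4^n-3^n,F\}$. Since $y\ge1$, we have $\theta_w\ge b/(1+\kappa b)$. For $w\ge1$ this gives
\begin{equation}\label{eq:pointwise}
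\frac1{y_w+w\theta_w}-\rho_w\le\frac{w-\kappa(y_w-1)(1+\kappa b)}{(\kappa+w)(z_w+\kappa by_w)}<\frac{1-\rho_w}{z_w}.
\end{equation}

Let $s=s(y,b)$, $\sigma=\sum_{w\ge1}\binom nw3^{-w}=(4/3)^n-1$ and $\bar z=s/\sigma$. As an average of $z_1,\dots,z_n$, the number $\bar z$ exceeds $1$. We have
\[
s\sum_{w\ge1}m_w\Big(\frac1{z_w}-\frac1{\bar z}\Big)=\sum_{v,w\ge1}\binom nv\binom nw3^{w-v}\Big(\frac{z_v}{z_w}-1\Big).
\]
For $1\le v<w$ let $r=z_w/z_v$. The sequence $z$ is increasing and concave with $z_0>0$, so $1\le r\le w/v\le9^{w-v}$. The terms $(v,w)$ and $(w,v)$ therefore add up to
\[
\binom nv\binom nw(r-1)\big(3^{v-w}-3^{w-v}/r\big)\le0 .
\]
Thus $\sum_{w\ge1}m_w(1/z_w-1/\bar z)\le0$. Now $1-\rho_w$ is positive and increasing, while $1/z_w-1/\bar z$ is decreasing. Chebyshev's sum inequality with the weights $m_w$ yields
\[
\sum_{w\ge1}m_w(1-\rho_w)\Big(\frac1{z_w}-\frac1{\bar z}\Big)\le0 .
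\]
We combine this with \eqref{eq:pointwise} and $\sum_{w\ge1}m_w(1-\rho_w)=4^n-F$. Since $1+1/\sigma=4^n/(4^n-3^n)$, the result is
\[
C(y,b)<\frac{F+(4^n-F)/\bar z}{1+1/(\sigma\bar z)}
=\frac{(1-1/\bar z)F+4^n/\bar z}{(1-1/\bar z)+\frac{4^n}{4^n-3^n}/\bar z}\le\max\{F,4^n-3^n\}.
\]
Finally, for $y\equiv1$, \eqref{eq:C} tends to $4^n-3^n$ as $b\to0$ and to $F$ as $b\to\infty$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $n=1$, $p=3y_0/b$ and $q=y_1/b$. Then
\begin{equation}\label{eq:exact}
1-\frac1{C(y,b)}=\frac{(d-1)p}{(1+q)(p+q)(p+q+d)} .
\end{equation}
If one starts from $y_0=y_1$ and repeats \eqref{eq:rec} with $s=s(y,b)$ and $b'=b/4$, this quantity decreases strictly in every step.
\end{lemma}

\begin{proof}
With $\tau=p+q$ we have $\theta_1=b\tau/(\tau+k)$. Hence $C=(\frac1p+\frac1\mu)/(\frac1p+\frac1{1+q})$, where $\mu=q+\tau/(\tau+k)$. Thus $1-1/C=p(1+q-\mu)/((1+q)(p+\mu))$, which is \eqref{eq:exact} because $k=d-1$.

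Put $r=p/(1+q)$ and $g=\tau/p$. The recursion reads $q'=\tau$, $p'=4p/(1+r)$, and so
\[
1+q'=(1+q)(1+r),\qquad r'=\frac{4r}{(1+r)^2}\le1,\qquad g'=1+\frac{g(1+r)}4 .
\]
We claim that $g\le\frac43(1+r)$ in every step. For the next iterate this inequality is equivalent to $\frac34g(1+r)\le1+4r'$. Initially $g=4/3$ and $r<3$, so the claim holds, and $\frac34g(1+r)=1+r\le1+4r'$. In later steps $r\le1$, hence $r'\ge r$, and $\frac34g(1+r)\le(1+r)^2\le1+3r\le1+4r'$. This proves the claim.

It follows that $(1+r)g'=(1+r)+\frac14g(1+r)^2>g$, that is, $(1+q')g'>(1+q)g$. Also $\tau'>\tau$. Since \eqref{eq:exact} equals $(d-1)/((1+q)g(\tau+d))$, the proof is complete.
\end{proof}

The next lemma connects these sequences with the FR splitting. For a matrix of the form \eqref{eq:E} and $W\subset I^c$, put
\begin{equation}\label{eq:smu}
s_I=\sum_{\emptyset\ne W\subset I^c}3^{-|W|}\Big(y_{I,|W|}+\sum_{j\in W}b_{I\cup\{j\}}\Big),\qquad
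\mu_{I,W}=\min_{\omega_I=1}\sum_{V\subset I}E_{V\cup W}[\omega].
\end{equation}

\begin{lemma}\label{lem:macro}
Let all elements of $G$ carry the same matrix \eqref{eq:E}, with $b_J>0$ and with positive nondecreasing sequences $y_I=(y_{I,w})_w$.
\begin{enumerate}
\item[(i)] The matrix $B_{G,22}$ has the form \eqref{eq:E} with parameters $2^{d-2k}y_I'$ and $2^{d-2k}b_J/4$, where $y_I'$ is given by \eqref{eq:rec} with $s=s_I$.
\item[(ii)] For the FR splitting, $1/(1-\gamma_G^2)=\max_{|U|\ge k}C_U$, where $C_U\le4^{d-|U|}$ and
\begin{equation}\label{eq:CI}
C_I=\Big(\sum_{W\subset I^c}\frac1{\mu_{I,W}}\Big)\Big/\Big(\frac1{y_{I,0}}+\frac1{s_I}\Big)<4^n .
\end{equation}
\item[(iii)] If $y_I=y$ and $b_J=b$ for all $I,J$, then $s_I=s(y,b)$ and $C_I=C(y,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that a form on $G$ has \emph{class} $U$ if the pull-back by the reflection $t_i\mapsto-t_i$ changes its sign for $i\in U$ and preserves it for $i\notin U$. The matrix \eqref{eq:E} is invariant under the reflections of an element. Hence $A_G$ is invariant under those of $G$, and so are $\Pi$ and $\mV^\circ(G)$. Different classes are therefore orthogonal, and both minimizations in \eqref{eq:BS} decouple by class. The coarse forms of class $U$ are the $\Phi_U(t;\omega)$. Let $C_U$ be the maximum of $B_{G,22}/S_G$ over these forms. By \eqref{eq:gammaG}, $1/(1-\gamma_G^2)=\max_{|U|\ge k}C_U$.

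In one variable, the odd fine forms are spanned by $t,\dd t$, and the even ones by $1,\phi_3,\dd\phi_3$. Set $\zeta_i=t_i$ for $i\in U$ and $\zeta_i=\phi_3(t_i)$ for $i\notin U$. The general fine form of class $U$ and its interpolant are then
\begin{equation}\label{eq:param}
\bu=\sum_{W\subset U^c}\Phi_{U\cup W}(\zeta;\omega^W),\qquad\Pi\bu=\Phi_U\Big(t;\sum_W\omega^W\Big),
\end{equation}
with $\omega^W\in\Lambda^k\R^{U\cup W}$. On the element $[0,1]^d$ we have $\zeta_i=(1+\xi_i)/2$ for $i\in U$ and $\zeta_i=\xi_i$ otherwise. Expanding the products gives $\bu=2^{-|U|}\sum_W\sum_{V\subset U}\Phi_{V\cup W}(\xi;\omega^W)$ there. All $2^d$ elements contribute the same energy, so
\begin{equation}\label{eq:AG}
A_G[\bu]=2^d4^{-|U|}\sum_{W\subset U^c}\sum_{V\subset U}E_{V\cup W}[\omega^W].
\end{equation}

(i) The space $\mV^\circ(G)$ is spanned by the forms $\chi\prod_{i\notin I}(1-|t_i|)\,\dd t_I$, where $\chi$ is a piecewise constant function of $(t_i)_{i\in I}$. These are even in all directions outside $I$. Thus $\mV^\circ(G)$ contains no nonzero form of class $U$ if $|U|=k+w$ with $w\ge1$. For such $U$, \eqref{eq:AG} gives
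\begin{multline*}
B_{G,22}[\Phi_U(t;\omega)]=2^{d-2k}4^{-w}\sum_{V\subset U}E_V[\omega]\\
=2^{d-2k}4^{-w}\Big(\sum_{I\subset U}\omega_I^2\sum_{v=0}^w\binom wv3^{-v}y_{I,v}+\frac13\Big(\frac43\Big)^{w-1}\sum_{J\subset U}b_J(\one\wedge\omega)_J^2\Big),
\end{multline*}
which is the asserted formula.

For $U=I$, the interior forms of class $I$ are the multiples of $\bw=\prod_{i\notin I}(1-\zeta_i)\,\dd t_I$. The form $\dd t_I-c\bw$ has $\omega^\emptyset=(1-c)e_I$ and $\omega^W=\pm ce_I$ for $W\ne\emptyset$. Only $V=I$ contributes to \eqref{eq:AG}, and the energy is $2^{d-2k}((1-c)^2y_{I,0}+c^2s_I)$. Its minimum over $c$ is $2^{d-2k}y_{I,0}'$.

(ii) Since the $y_I$ are nondecreasing, $E_{V\cup W}\ge3^{-|W|}E_V$ for disjoint $V$ and $W$. Write $Q[\omega]=A_G[\Phi_U(t;\omega)]$. By \eqref{eq:param}, the Cauchy-Schwarz inequality and \eqref{eq:AG},
\[
A_G[\Pi\bu]=Q\Big[\sum_W\omega^W\Big]\le\Big(\sum_W3^{|W|}\Big)\sum_W3^{-|W|}Q[\omega^W]\le4^{d-|U|}A_G[\bu].
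\]
As $B_{G,22}[\bv]\le A_G[\bv]$, we get $C_U\le4^{d-|U|}$. For $U=I$ the inequality is strict, because $y_{I,0}'<y_{I,0}$. In that class the constraint $\Pi\bu=\dd t_I$ means $\sum_W\omega_I^W=1$. Hence $S_G[\dd t_I]=2^{d-2k}(\sum_W1/\mu_{I,W})^{-1}$, and \eqref{eq:CI} follows.

(iii) Clearly $s_I=s(y,b)$ and $\mu_{I,\emptyset}=y_0$. Let $|W|=w\ge1$ and $\omega_I=1$. For $i\in I$ and $j\in W$, denote by $\omega_{ij}$ the component with index $(I\setminus\{i\})\cup\{j\}$. Its square occurs in the first sum of \eqref{eq:E} for $V=I$ and for $V=I\setminus\{i\}$. Keeping only these terms, the term $\omega_I^2$, and the terms with $J=I\cup\{j\}$, we find
\[
3^w\sum_{V\subset I}E_{V\cup W}[\omega]\ge y_w+\sum_{j\in W}\Big((y_w+3y_{w-1})\sum_{i\in I}\omega_{ij}^2+b\Big(1+\sum_{i\in I}\pm\omega_{ij}\Big)^2\Big)\ge y_w+w\theta_w .
\]
To see that equality is attained, write $\one_V=\sum_{i\in V}e_i$. Let $\eta$ be the contraction of $e_I$ with $\one_I$, so that $\one_I\wedge\eta=ke_I$. For $\omega=e_I+c\,\one_W\wedge\eta$ we have $\omega_{ij}=\pm c$ and $\one_{I\cup W}\wedge\omega=(1-kc)\one_W\wedge e_I$. All discarded terms vanish, and each summand over $j$ equals $(y_w+3y_{w-1})kc^2+b(1-kc)^2$, whose minimum is $\theta_w$. Thus $\mu_{I,W}=3^{-w}(y_w+w\theta_w)$, and \eqref{eq:CI} becomes \eqref{eq:C}.
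\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:Gamma}
Let $d\ge2$ and $1\le k\le d-1$. Let the meshes be as in Section~\ref{sec:FE}, and let $\alpha,\beta$ be SPD and constant on each cell of $\mT_0$. With the constants \eqref{eq:Gammas}, the following bounds hold for all $1\le\ell\le L$.
\begin{enumerate}
\item[(a)] If the cells are cubes and $\alpha,\beta$ are scalar, the FR hierarchy satisfies
\[
(\gamma^{(\ell)})^2<1-1/\Gamma_{\rm a}.
\]
For $k=d-1$ this bound equals $\frac34(1-\frac1d)$, and $\gamma^{(1)}<\gamma^{(2)}<\dots<\gamma^{(L)}$.
\item[(b)] If the cells are arbitrary boxes and $\alpha,\beta$ are diagonal, the FR hierarchy satisfies
\[
(\gamma^{(\ell)})^2<1-1/\Gamma_{\rm b}=1-4^{k-d}.
\]
\item[(c)] For arbitrary boxes and arbitrary $\alpha,\beta$, the Galerkin hierarchy satisfies
\[
(\gamma^{(\ell)})^2\le1-1/\Gamma_{\rm c}.
\]
\end{enumerate}
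For every $d$ and $k$, none of the three bounds can be lowered. In {\rm(b)} this remains so if only scalar coefficients are admitted.
\end{theorem}

\begin{proof}
We first treat (a) and (b). Fix a cell of $\mT_0$. On level $L$ all its elements carry the same matrix \eqref{eq:E}, with constant sequences $y_I$. The term $W=I^c$ in \eqref{eq:smu} shows that $s_I\ge3^{-n}y_{I,n}$. The common factor $2^{d-2k}$ in Lemma~\ref{lem:macro}(i) is immaterial, by homogeneity. So Lemmas~\ref{lem:seq} and~\ref{lem:macro}(i) show, by induction, that on every level the elements of this cell carry one matrix \eqref{eq:E}, with positive, nondecreasing and concave $y_I$. The bound in (b) is now Lemma~\ref{lem:macro}(ii).

In case (a) the parameters do not depend on $I$ and $J$ on level $L$, and the recursion preserves this. Hence $C_I=C(y,b)<\Gamma_{\rm a}$ by Lemmas~\ref{lem:macro}(iii) and~\ref{lem:C}. For $|U|>k$ we have $C_U\le4^{n-1}$. If $n\ge2$, then $4^{n-1}<4^n-3^n\le\Gamma_{\rm a}$. If $n=1$, then $4^{n-1}=1<\Gamma_{\rm a}=4d/(d+3)$. This proves the bound. For $n=1$ it also shows that $\gamma_G^2$ equals \eqref{eq:exact}. By Lemma~\ref{lem:mono}, $\gamma_G$ decreases strictly under coarsening in each cell of $\mT_0$, and therefore so does the maximum over the cells.

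For (c), put $N(a,m)=\sum_{w\le m}\binom aw3^w$, with $N(a,m)=0$ for $m<0$. Pascal's rule gives $N(a,m)=N(a-1,m)+3N(a-1,m-1)\ge4N(a-1,m-1)$. On a macro-element, $\alpha$ is a sum of matrices $cc^T$. So $(\alpha\bu,\bu)_G$ is a sum of terms $\|f\|_{L^2(G)}^2$ with $f=\sum_Ic_Iu_I$. By Section~\ref{sec:HB}, replacing $\bu$ by $\Pi\bu$ replaces $f$ by $\pi^{\otimes d}f$.

Each $u_I$ is piecewise constant in $k$ variables. Hence $f$ lies in the span of those tensor products of the functions \eqref{eq:phi} which have at most $n$ sloped factors. Group these orthogonal products according to the set $O$ of variables in which they are odd. The operator $\pi^{\otimes d}$ maps the group $O$ into the multiples of $t^O$, and these monomials are orthogonal. On one group the operator has rank at most one, so its squared norm is the sum of $\|\pi^{\otimes d}\phi\|^2/\|\phi\|^2$ over the products $\phi$ in the group. For $\phi_1,\dots,\phi_4$ the one-dimensional quotients are $1,0,3,4$. Only products with the factor $\phi_4$ in all variables of $O$ contribute, and the sum equals
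\[
4^{|O|}N(d-|O|,n-|O|)\le N(d,n)=\Gamma_{\rm c}.
\]
Thus $(\alpha\Pi\bu,\Pi\bu)_G\le\Gamma_{\rm c}(\alpha\bu,\bu)_G$. Since $\mX\Pi=\Pi\mX$, the same argument for $(k+1)$-forms bounds the second term of \eqref{eq:model}, with the constant $N(d,n-1)\le\Gamma_{\rm c}$. By \eqref{eq:gammaG}, this proves (c).

It remains to prove sharpness. We take $L=1$ and a single coarse cell, so that the local and global constants coincide. In case (a), $b/a_I$ takes all positive values as $\beta$ varies, and Lemma~\ref{lem:C} applies.

In case (b), take scalar coefficients, fix $I$ and $i\in I$, and let $h_j=1$ for $j\ne i$. Choose $\omega=\pm\one\wedge e_{I\setminus\{i\}}$, with the sign for which $\omega_I=1$. Then $\one\wedge\omega=0$. The other nonzero components of $\omega$ are $\pm1$, and their indices $I'$ satisfy $a_{I'}=h_i^2a_I$. Hence $\mu_{I,W}/a_I\le3^{-|W|}+O(h_i^2)$, uniformly in $\beta$. Also $s_I/a_I\ge4\beta/\alpha$. By \eqref{eq:CI}, $C_I\to4^n$ as $h_i\to0$ and $\beta/\alpha\to\infty$.

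In case (c), let
\[
f=\sum_{|W|\le n}3^{|W|}\prod_{i\in W}\phi_3(t_i).
\]
Its mean square is $\Gamma_{\rm c}$, and $\pi^{\otimes d}f$ is the constant $\Gamma_{\rm c}$. Assign each summand to a component $u_I$ with $I\cap W=\emptyset$. This defines $\bu\in\mV^{(1)}$ with $\sum_Iu_I=f$. If $\alpha$ tends to the matrix with all entries $1$ and $\beta\to0$, then $A_G[\Pi\bu]/A_G[\bu]\to\Gamma_{\rm c}$.
\end{proof}

\begin{remark}
For $k=d-1$ and cubes of side $h$, put $e=\alpha h^2/\beta$. On the finest level $p=e/4$ and $q=e/12$, so \eqref{eq:exact} becomes
\[
\gamma_G^2=\frac{27(d-1)}{(e+12)(e+3d)} .
\]
For $d=2,3$ these are the values found in \cite{Tom13}. Lemma~\ref{lem:mono} includes the monotonicity for $d=3$, the details of which are omitted there.
\end{remark}

\begin{remark}\label{rem:par}
Pulling back by a homeomorphism which is affine on each cell of $\mT_0$ only changes the constant SPD matrices $\alpha$ and $\beta$. Part (c) therefore also holds on the resulting meshes of parallelepipeds, without any angle condition.
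\end{remark}

The restriction to diagonal coefficients in (b) cannot simply be dropped, even if a larger bound is allowed.

\begin{proposition}\label{prop:fail}
Consider the $\Hdiv$ problem on $\Omega=(-1,1)^3$, with one coarsest cell, $\beta=1$ and $\alpha=\one\one^T+\varepsilon\,\Id$ acting on vector fields. For the FR hierarchy, $\sup_{L\ge1,\,\varepsilon>0}\gamma^{(1)}=1$.
\end{proposition}

\begin{proof}
By induction on \eqref{eq:BS}, $A^{(\ell)}[\bv]$ is the minimum of $\mA[\bv+\bw]$ over all $\bw$ in the sum of the spaces $\mV^\circ(G)$, $G\in\mT_\ell\cup\dots\cup\mT_{L-1}$. Take $\bv=\one=(1,1,1)^T$. Every such $\bw$ has zero normal trace on $\partial\Omega$, so integration by parts gives
\[
24=\int_\Omega\one\cdot(\bv+\bw)+\int_\Omega(x_1+x_2+x_3)\dvg(\bv+\bw)\le4\,\mA[\bv+\bw]^{1/2}.
\]
Thus $A^{(0)}[\one]\ge36$.

Call $\bu\in\mV^{(\ell)}$ \emph{balanced} if $\dvg\bu=0$ and $\one\cdot\bu$ has mean zero on each element of $\mT_\ell$. On such an element $G$ we then have $u_i=m_i+z_it_i$ with $\sum_im_i=\sum_iz_i=0$. With $\sigma_j=\sgn t_j$, define $\bw\in\mV^\circ(G)$ by
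\[
w_i=\tfrac13(1-|t_i|)\sum_j(z_i-z_j)\sigma_j .
\]
By antisymmetry in $i$ and $j$, $\dvg\bw=0$. On each child of $G$ the means of $\one\cdot\bu$ and $\one\cdot\bw$ are $\frac12\sum_jz_j\sigma_j$ and $-\frac12\sum_jz_j\sigma_j$. So $\bu+\bw$ is balanced on level $\ell+1$. The mean square of $\one\cdot\bu$ on $G$ is $\frac13|z|^2$, and that of $\one\cdot(\bu+\bw)$ is
\[
\frac1{12}\Big(|z|^2+\frac19\sum_{i,j}(z_i-z_j)^2\Big)=\frac5{12}\cdot\frac13|z|^2 .
\]

Now let $\sigma_j=\sgn x_j$ and
\[
u_i=2|x_i|-1-x_i\sum_{j\ne i}\sigma_j+\prod_{j\ne i}\sigma_j .
\]
This field belongs to $\mV^{(1)}$, is balanced, and has $\Pi\bu=\one$. Applying the above correction $L-1$ times gives a field $\bu_L$, independent of $\varepsilon$, with
\[
A^{(1)}[\bu]\le\mA[\bu_L]=(5/12)^{L-1}\|\one\cdot\bu\|^2+\varepsilon\|\bu_L\|^2 .
\]
Choosing first $L$ large and then $\varepsilon$ small makes $A^{(0)}[\Pi\bu]/A^{(1)}[\bu]$ arbitrarily large.
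\end{proof}

\section{Algorithmic aspects}
\label{sec:Alg}

To obtain a solver from Theorem~\ref{thm:Gamma} we need a uniform preconditioner for the pivot block. We show that this block splits stably into problems of lower dimension, which can be treated recursively. For $d=3$ they are posed on planes, lines and single cells. Line solves for the pivot block are used in \cite{AP99}, stable tensor product splittings for anisotropic problems in \cite{GO95}, and inner multilevel solves on planes in \cite{Den87}.

Let $\mathcal C_i^m$ be the space of one-dimensional finite element $0$- and $1$-forms on the level $m$ grid in direction $i$. For a grid interval $\iota$ of any level, let $\psi_\iota$ be the hat function with support $\iota$ and peak at its midpoint. Put $\mathcal B_\iota=\operatorname{span}\{\psi_\iota,\dd\psi_\iota\}$. Then
\begin{equation}\label{eq:1D}
\mathcal C_i^m=\mathcal C_i^{m-1}\oplus\bigoplus_{\iota\text{ of level }m-1}\mathcal B_\iota ,
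\end{equation}
and $\Pi_i$ is the projection onto the first summand.

Choose a set $X$ of $j$ \emph{active} directions, and one interval $\iota_i$ in each other direction. The \emph{$j$-dimensional layer} $\mW^m$ is the space of restrictions to $\Omega$ of the $k$-forms in
\[
\bigotimes_{i\in X}\mathcal C_i^m\otimes\bigotimes_{i\notin X}\mathcal B_{\iota_i}.
\]
Its \emph{cells} are those products of the $\iota_i$ with level $m$ intervals in the active directions which lie in $\overline\Omega$. The coefficients are constant on each cell. The number of cells is $Z_m=2^{jm}Z_0$, with $Z_0\le\#\mT_0$, and it is comparable to $\dim\mW^m$ with constants depending only on $d$. For $j=d$ we have $\mW^m=\mV^{(m)}$.

Let $\mA^m$ be the form obtained from $\mA$ by using, on each cell, the trapezoidal rule in the active directions and exact integration in the others. Let $\Pi_X=\prod_{i\in X}\Pi_i:\mW^m\to\mW^{m-1}$.

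\begin{lemma}\label{lem:layer}
Let $j\ge1$. Then $\mA\le\mA^m\le3^j\mA$ on $\mW^m$. For $m\ge1$ the following also hold.
\begin{enumerate}
\item[(i)] $\mA^m\le\mA^{m-1}$ on $\mW^{m-1}$, and $\mA^{m-1}[\Pi_X\bu]\le2^{2j-1}\mA^m[\bu]$ for $\bu\in\mW^m$.
\item[(ii)] The kernel of $\Pi_X$ is a direct sum of layers of dimension less than $j$, with at most $Z_m$ cells in total. The corresponding decomposition $\bu=\sum_r\bu_r$ satisfies
\[
2^{-j}\mA[\bu]\le\sum_r\mA[\bu_r]\le8^j\mA[\bu].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On each cell the integrand of $\mA[\bu]$ is a sum of squares $f^2$, where $f$ is a constant linear combination of the components of $\bu$, or of those of $\mX\bu$. Such an $f$ is linear in each active variable. In one variable, $1$ and $t$ are orthogonal for exact integration over $[-1,1]$, for the trapezoidal rule on the two halves, and for the trapezoidal rule on the whole interval. The mean squares of $t$ are $\frac13$, $\frac12$ and $1$, respectively. Taking tensor products proves the first assertion and the first part of (i).

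For the second part of (i), work on a cell of level $m-1$. Collect the components according to the set $R$ of their inactive differentials:
\[
f=\sum_{R\subset X^c}f_R\prod_{i\in R}\psi_{\iota_i}'\prod_{i\in X^c\setminus R}\psi_{\iota_i}.
\]
Since $\int\psi_\iota\psi_\iota'=0$, the summands are orthogonal, and it suffices to treat a single $f_R$. This function of the active variables is a linear combination of the components of a finite element form of one degree $k'$, namely $k-|R|$ or $k+1-|R|$.

The functions \eqref{eq:phi} are orthonormal for the normalized trapezoidal rule on the two halves. For the rule on the whole interval, their images \eqref{eq:pi} have mean squares $1,0,1,4$. We group the tensor products by the set $O\subset X$ of odd variables, as in the proof of Theorem~\ref{thm:Gamma}(c). If $O\ne X$, the squared norm of $\pi^{\otimes j}$ on the group is at most $4^{|O|}2^{j-|O|}\le2^{2j-1}$. For $O=X$ there are two cases. If $k'\ge1$, the product $\phi_4^{\otimes j}$ does not occur in $f_R$, so this part of $f_R$ is mapped to zero. If $k'=0$, then $f_R$ is continuous, and its part which is odd in all variables is a multiple of $t^X$. For this function the quotient is $2^j\le2^{2j-1}$. This proves (i).

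For (ii), put $Q_Y=\prod_{i\in Y}\Pi_i\prod_{i\in X\setminus Y}(\Id-\Pi_i)$ for $Y\subsetneq X$. The kernel of $\Pi_X$ is the direct sum of the ranges of these $2^j-1$ projections. By \eqref{eq:1D}, the range of $Q_Y$ is a sum of layers of level $m-1$ with active set $Y$. They have nonoverlapping supports and $Z_{m-1}$ cells in total. Hence $\sum_r\mA[\bu_r]=\sum_Y\mA[Q_Y\bu]$, and the lower bound follows from the Cauchy-Schwarz inequality. By \eqref{eq:phi} and \eqref{eq:pi}, both $\pi$ and $\Id-\pi$ have $L^2$ norm $2$. Applying this to each $f$ gives $\mA[Q_Y\bu]\le4^j\mA[\bu]$, and the upper bound follows.
\end{proof}

In what follows, the constants in operation counts depend only on $d$ and $\#\mT_0$. The changes of basis given by \eqref{eq:1D} and the matrices of $\mA^m$ are sparse, so they are formed and applied in $O(Z_m)$ operations.

\begin{proposition}\label{prop:layer}
There are constants $1=\lambda_0=\lambda_1\le\lambda_2\le\cdots$, with $\lambda_j$ depending only on $j$, such that every $j$-dimensional layer $\mW^m$ admits preconditioners $M$ and, if $j,m\ge1$, $D$ with
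\[
\mA\le M\le\lambda_j\mA\ \text{ on }\mW^m,\qquad\mA\le D\le16^j\lambda_{j-1}\mA\ \text{ on }\ker\Pi_X .
\]
Their setup, and one solve with either of them, take $O(Z_m)$ operations.
\end{proposition}

\begin{proof}
We use induction on $j$. Let $D$ be $2^j$ times the block diagonal matrix formed by the preconditioners $M$ of the layers in Lemma~\ref{lem:layer}(ii). That lemma and the induction hypothesis give the bounds and the cost for $D$.

For $j\le1$ the matrix of $\mA$ on $\mW^m$ has a bandwidth bounded in terms of $d$. We take $M=\mA$ and use its Cholesky factorization.

For $j\ge2$ we apply \eqref{eq:M} to the forms $\mA^0,\dots,\mA^m$ on $\mW^0\subset\dots\subset\mW^m$. On each level the first subspace is $\ker\Pi_X$, the second is the next coarser layer, and $C_{11}=3^jD$. By Lemma~\ref{lem:layer}, the hypotheses of Lemma~\ref{lem:amli} hold with
\[
\Gamma=2^{2j-1},\qquad\delta=48^j\lambda_{j-1},\qquad\nu=2^j-1,
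\]
because $\nu^2\ge\frac9{16}4^j>\Gamma$. Hence $\mA\le\mA^m\le M\le\lambda\mA^m\le3^j\lambda\mA$, and we put $\lambda_j=3^j\lambda$. The cost $c_m$ of one solve satisfies $c_m\le\nu c_{m-1}+O(2^{jm}Z_0)$, and $c_0=O(Z_0)$ since $Z_0\le\#\mT_0$. As $\nu<2^j$, we get $c_m=O(Z_m)$. The setup cost obeys the same recursion with $1$ in place of $\nu$.
\end{proof}

The case $j=d$ is already an optimal preconditioner for \eqref{eq:model}, with $\nu=2^d-1$. Theorem~\ref{thm:Gamma} allows the outer recursion to use the hierarchies of Section~\ref{sec:Split}, with the degrees listed in Table~\ref{tab}.

\begin{theorem}\label{thm:opt}
Consider case {\rm(a)}, {\rm(b)} or {\rm(c)} of Theorem~\ref{thm:Gamma}, and let $\Gamma$ be the corresponding constant in \eqref{eq:Gammas}. Let $\nu$ be an integer with $\sqrt\Gamma<\nu<2^d$; the choice $\nu=2^d-1$ is always admissible. Then there are pivot preconditioners for which the AMLI preconditioner \eqref{eq:M} satisfies
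\[
A^{(L)}\le M^{(L)}\le\lambda A^{(L)},
\]
with $\lambda$ bounded in terms of $d$ only. The setup and one solve with $M^{(L)}$ take $O(\dim\mV^{(L)})$ arithmetic operations, with a constant depending only on $d$ and $\#\mT_0$.
\end{theorem}

\begin{proof}
For $d\ge2$ we have $\Gamma_{\rm a}\le\Gamma_{\rm b}\le\Gamma_{\rm c}\le4^d-3^d<(2^d-1)^2$, so $\nu=2^d-1$ is admissible. The first two hypotheses of Lemma~\ref{lem:amli} follow from Section~\ref{sec:Split} and Theorem~\ref{thm:Gamma}.

In case (c), we take for $C_{11}^{(\ell)}$ the matrix $D$ of Proposition~\ref{prop:layer} with $j=d$ and $m=\ell$. In cases (a) and (b), replace every $y_{I,w}$ by $y_{I,0}$ in the element matrices of level $\ell$. By \eqref{eq:init}, the result is the matrix of a form $\widetilde\mA$ of type \eqref{eq:model}, with diagonal coefficients which are constant on the cells of $\mT_0$. Lemma~\ref{lem:seq} gives $\widetilde\mA\le A^{(\ell)}\le(1+4^n)\widetilde\mA$. We take $C_{11}^{(\ell)}=(1+4^n)D$, where $D$ is built for $\widetilde\mA$. In all cases Lemma~\ref{lem:amli} applies with $\delta=(1+4^n)16^d\lambda_{d-1}$.

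The interior corrections in \eqref{eq:BS} are local problems of bounded size. Hence the cost of a solve satisfies $c_\ell\le\nu c_{\ell-1}+O(\#\mT_\ell)$, and the setup cost satisfies the same recursion with $1$ in place of $\nu$. Since $\nu<2^d$, both are $O(\#\mT_L)=O(\dim\mV^{(L)})$.
\end{proof}

\section{Conclusion}
\label{sec:Concl}

For uniformly refined box meshes with coefficients resolved by the coarsest mesh, Theorem~\ref{thm:Gamma} gives the exact worst-case CBS constants for all form degrees $1\le k\le d-1$. It covers the FR hierarchy for scalar and diagonal coefficients, and the Galerkin hierarchy for full tensors. In each case the constant is small enough for an AMLI cycle of linear cost. In particular, on such meshes the three-dimensional $\Hcurl$ and $\Hdiv$ problems have optimal order preconditioners which are uniform in the aspect ratios and in the size, orientation and jumps of both coefficient tensors. In contrast to the CBS bounds, the constants proved for the pivot block are large and have not been optimized, and the practical performance of that part of the method has not been tested.

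\end{document}
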